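# Optimal demixing of two samples at every resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let one sample consist of observed data from $F$ and another of simulated data from $G$, where $F$ and $G$ are arbitrary continuous distributions on the real line. Demixing asks for the largest weight $s$ such that $F=sG+(1-s)H$ for some correction distribution $H$. We study rules which, at a fixed level $\alpha\le 1/3$, do not underestimate this weight. A rule is judged by the error remaining after the best possible correction, measured on unions of $k$ intervals. For all $k$ and all sufficiently small $\varepsilon$, we prove that the number of observations per sample necessary and sufficient for an error of at most $\varepsilon$ is of order

$$\frac{k\log^2(1/\varepsilon)}{\varepsilon\log(2k)}+\frac{k}{\varepsilon^2\log^3(2k)}.$$

A single rank-based algorithm, which receives neither $k$ nor $\varepsilon$, attains this bound for all $k$ simultaneously. It needs $O(n\log^3 n)$ expected arithmetic operations on samples of size $n$. The lower bound holds even if $G$ is known. Estimating the correction itself requires order $k/\varepsilon^2$ observations, so for large $k$ one can tell how much of a simulation to keep before one can tell how to repair it.

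## 1 Introduction

Suppose that measurements $x_1,\dots,x_n$ are drawn independently from a continuous distribution $F$. A simulation meant to imitate them independently produces $y_1,\dots,y_n$ from a continuous distribution $G$. If the samples disagree, the analyst wants to retain as much of the simulation as possible. This leads to the model

$$F=s\cdot G+(1-s)\cdot H \tag{1}$$

with a shrinkage factor $s$ and a correction distribution $H$. We denote the largest possible factor by $s_0$.

Munteanu and Wornowizki [14] compute the largest factor for which a corrected simulation passes the Kolmogorov-Smirnov test. They observe that it overestimates the mixing proportion and improves only slowly with the sample size. They ask whether a density based approach or other test procedures would lead to better demixing.

Overestimation is harmful when the retained simulation has too much mass somewhere, since no added component can remove that mass. The Kolmogorov-Smirnov band controls this excess on one interval at a time. For example, let $G$ be uniform on $[0,1]$ and $k\le\sqrt n$. Let the density of $F$ alternate between 0 and 2 on $2k$ adjacent cells of length $c/\sqrt n$ and equal 1 on the rest of $[0,1]$. For small $c$, the test accepts $s=1$ with probability bounded away from zero, although the excess on $k$ intervals is $ck/\sqrt n$.

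In this work we determine how small the excess on $k$ intervals can be made by any rule that returns at least $s_0$ with prescribed confidence. The case $k=1$ corresponds to the Kolmogorov-Smirnov distance, and growing $k$ leads towards the total variation distance. For $n\ge2$ and $k\ge1$ the answer is, up to constant factors,

$$r(n,k)=\min\left\{1,\ \sqrt{\frac{k}{n\log^3(2k)}}+\frac{\log^2(2+T)}{T}\right\},\qquad T=\frac{n\log n}{k}. \tag{2}$$

One algorithm attains (2) for all $k$ at once (Theorem 8) in nearly linear expected time (Theorem 9). No rule does better for any single $k$, even with unlimited simulated data (Theorem 12). For comparison, replacing the band by a confidence region for $k$ intervals gives the bound $\sqrt{k/n}$. That bound is uninformative from $k\approx n$ on, whereas (2) tends to zero whenever $k=o(n\log n)$.

One-sided confidence bounds for $s_0$ have been constructed by Genovese and Wasserman [10], Blanchard et al. [4] and Patra and Sen [15]. There is no distribution-free rate for estimating $s_0$ itself [4], which is why we measure the consequences of overestimation. The $k$-interval distance is a standard tool in density estimation [5], and Diakonikolas et al. [6] use it to test $F=G$. Mixture hypotheses for discrete distributions are studied in [2].

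Two earlier results are closest to ours. Aliakbarpour et al. [1] test whether all probabilities of a distribution on $k$ known points exceed a threshold. This is the discrete version of our problem with $G$ known and uniform. They use $O(k/(\varepsilon^2\log k))$ observations and show that this is sharp for constant $\varepsilon$. Blanchard et al. [3], building on Juditsky and Nemirovski [11], place the Euclidean separation rate for testing nonnegativity of a Gaussian mean in $\mathbb R^k$ between $\sqrt{k/n}/\log^{3/2}k$ and $\sqrt{k/n}$. In both problems the coordinates are given. Here both distributions are unknown, the intervals have arbitrary positions and lengths, and most of them may contain no observation.

Several of our tools have predecessors. Moment matching and unbiased estimation of smooth surrogates were developed by Lepski et al. [13]. The growth of Chebyshev polynomials outside their interval of approximation is used for support size problems by Wu and Yang [16], where a factor $\log^2(1/\varepsilon)$ also appears, and by Ferreira Pinto and Harms [8]. Our priors are variants of those in [1, 3, 11, 16]. Our preliminary scan is in the spirit of [7], and our chaining argument is a one-sided version of that of Garsia et al. [9]. The main new ingredient is a family of rank statistics whose expectations integrate a rapidly growing function of the excess over all intervals, including those shorter than the spacing of the data.

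Section 2 formalises the problem, and Section 3 describes the algorithm. Correctness and runtime are proved in Section 4 and optimality in Section 5. Section 6 treats densities, categorical data and the correction distribution. Section 7 concludes.

## 2 Problem Definition

We identify distributions with their distribution functions. Intervals are of the form $(x,y]$ and may be unbounded. Let $\mathcal A_k$ be the family of unions of at most $k$ disjoint intervals, and put $\|\nu\|_k=\sup_{A\in\mathcal A_k}|\nu(A)|$ for a signed measure $\nu$.

Model (1) has a solution $H$ exactly if $F-sG$ is a nonnegative measure, that is, if $s\le s_0$. We define the *deficit* of $s\in[0,1]$ at resolution $k$ by

$$D_k(s)=\sup_{A\in\mathcal A_k}\bigl(sG(A)-F(A)\bigr).$$

It is nondecreasing and 1-Lipschitz in $s$, and it vanishes exactly on $[0,s_0]$. For $k\le k'$ we have $D_k\le D_{k'}\le (k'/k)D_k$, as can be seen by keeping the best $k$ of $k'$ intervals.

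Up to a factor of two, the deficit is the error that remains after the best correction. The proof uses the monotonisation from the Push-Up step of [14].

**Lemma 1.** *Let $F,G$ be arbitrary distributions on $\mathbb R$ and $s\in[0,1]$. Every distribution $H$ satisfies $\|sG+(1-s)H-F\|_k\ge D_k(s)$. There is one $H$ for which this distance is at most $2D_k(s)$ for all $k$.*

*Proof.* The first claim follows from $H\ge0$. For the second, put $U=F-sG$ and $W(x)=\min\{1-s,\ \sup_{z\le x}U(z)\}$. The function $W$ is right-continuous and increases from 0 to $1-s$, so $W=(1-s)H$ for a distribution $H$. For $x<y$ we have $W(y)-W(x)\le\sup_{x\le z\le y}U(z)-U(x)$. Hence $\nu=sG+(1-s)H-F$ satisfies

$$\nu((x,y])\le\sup_{x\le z\le y}(sG-F)((z,y]).$$

Summation gives $\nu(A)\le D_k(s)$ for $A\in\mathcal A_k$. Since $\nu(\mathbb R)=0$, also $-\nu(A)=\nu(A^c)\le D_{k+1}(s)\le2D_k(s)$. □

A possibly randomised rule $\hat s\in[0,1]$ is called *valid at level $\alpha$* if $P(\hat s\ge s_0)\ge1-\alpha$ for all continuous $F$ and $G$. With this confidence, it discards no more of the simulation than necessary. The constant rule $\hat s=1$ is valid, so we also need a requirement on accuracy.

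**Problem 1.** *Find a valid rule such that $P(D_k(\hat s)\le\varepsilon)\ge1-\alpha$ for all continuous $F$ and $G$, with $\varepsilon$ as small as possible.*

## 3 The Algorithm

We first give the main procedure and then its two subroutines. The procedure is a binary search in which every candidate $s$ is examined at a number of scales.

Put $\kappa=10^{-5}$. Let $N_0\ge4/\alpha$ be a power of two that depends only on $\alpha$ and is fixed in Lemma 6. Let $m$ be the largest power of two not exceeding $n/2$. A *scale* is a number $\ell=2^j$, $j\in\mathbb Z$, with

$$\frac1{\kappa\log m}\le\ell\le\frac m{N_0}.$$

It represents the expected number of observations in the intervals under examination and may be less than one. To each scale we attach the parameters

$$N=\frac m\ell,\quad L=\log N,\quad v=\ell+L,\quad \sigma=\sqrt{vL},\quad \rho=\kappa\sqrt{\frac Lv},\quad \tau=\kappa L\rho,\quad q=\min\left\{1,\frac1\ell\right\}.$$

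**Algorithm 1: Multiscale demixing**

*Input:* two samples of size $n$ and a level $\alpha$. *Output:* a shrinkage factor $\hat s$.

1. If $m<2N_0/\kappa$, return 1.
2. Draw four independent Poisson numbers with mean $m/2$. Using them as sizes, take two disjoint subsamples from each sample. If there are too few observations, return 1.
3. Let $X$ and $Y$ be the first subsamples of the observed and the simulated data. Let $\Gamma$ be the union of the other two.
4. For each scale, mark every point of $\Gamma$ independently with probability $q$.
5. Set $s_-=0$ and $s_+=1$.
6. Repeat $\lceil\log_2n\rceil$ times: put $s=(s_-+s_+)/2$, and set $s_-=s$ if $s$ is accepted and $s_+=s$ otherwise.
7. Return $s_+$.

A candidate is *accepted* if it passes both of the following steps at every scale. We write $X(I)$, $Y(I)$ and $\Gamma(I)$ for the numbers of points in $I$.

### 3.1 The scan step

This step excludes large local deficits. The candidate $s$ passes if

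$$X(I)-sY(I)\ge-800\sigma\quad\text{for every interval } I \text{ with } X(I)+Y(I)\le300v.$$

### 3.2 The amplification step

This step collects deficits that are too small to be detected individually. An interval containing $a$ points of $X$ and $b$ points of $Y$ receives the score

$$\varphi_s(a,b)=\sum_{j=0}^{a+b}\frac{(-\tau)^j}{j!}\,[z^j]\,(1-2\rho+z)^a(1+2s\rho-sz)^b, \tag{3}$$

where $[z^j]$ extracts a coefficient. We will see that its expectation lies in $[-1,1]$ if the interval has no deficit and grows rapidly otherwise.

The intervals and their weights are determined by $\Gamma$. For $\ell\ge1$, put $j^*=2\ell$ and $w_j=1$ for $0\le j\le j^*$. For $\ell<1$, put $K=1/\ell$, $j^*=2K$ and

$$w_j=j!\,[t^j]\,P_K(t)^2,\qquad P_K(t)=\sum_{i=0}^{K-1}\binom K{i+1}\frac{(-t)^i}{i!}.$$

In both cases $w_j=0$ for $j>j^*$. The alternating signs in the second case cancel most of the contribution of intervals of ordinary length, which makes the very short ones visible.

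A *window* is an interval $I=(x,y]$ between two marked points such that the number $j(I)$ of points of $\Gamma$ strictly between them is at most $j^*$. The candidate passes if

$$S_\ell(s)=\sum_{\text{windows }I}w_{j(I)}\,\varphi_s\bigl(X(I),Y(I)\bigr)\le4N.$$

Both steps depend on the observations only through their ranks.

## 4 Analysis of the algorithm

We first show that acceptance implies an integral inequality for the local deficits at every scale. These inequalities are then combined into a bound on $D_k$. The runtime is treated last.

### 4.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate further dependencies. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Assume that line 1 does not stop the algorithm. We repeatedly use

$$1\le L\le\sigma\le v,\qquad \rho\le\kappa,\qquad \rho\sigma=\tau/\rho=\kappa L,\qquad \rho^2v=\kappa^2L,\qquad mq\le N.$$

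Extend both samples to infinite sequences, so that $X,Y,\Gamma$ are always defined. They are independent Poisson processes with mean measures $\frac m2F$, $\frac m2G$ and $\frac m2(F+G)$. By Chebyshev's inequality, line 2 stops the algorithm with probability at most $2/m$.

The map $x\mapsto\frac m2(F(x)+G(x))$ almost surely preserves all ranks, so we may apply it to the data. Afterwards $X+Y$ and $\Gamma$ both have intensity one on $(0,m]$. The signed measure $u_s(I)=E[X(I)-sY(I)]$ satisfies

$$|u_s(I)|\le|I|,\qquad u_s\ge0\ \text{ for } s\le s_0,\qquad D_k(s)=\frac2m\sup_{A\in\mathcal A_k}(-u_s(A)). \tag{4}$$

For a given scale, cut $(0,m]$ into *blocks* of length $B=100v$, the last one possibly shorter. There are at most $N$ blocks. Let $\bar s$ be the largest $s\in[0,1]$ such that $u_s(I)\ge-1000\sigma$ for all intervals with $|I|\le B$. This number depends on the scale, is deterministic and is at least $s_0$.

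We use two standard facts. First, if $Z$ is a Poisson process on a block with total mean at most $B$, the maximal form of Bernstein's inequality states

$$P\Bigl(\sup_I|Z(I)-EZ(I)|>t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2(B+t/3)}\Bigr), \tag{5}$$

where $I$ ranges over the initial segments of the block. Second, the Mecke formula [12, Chapter 4] gives

$$E\sum_{\text{windows }I}h(I,j(I))=q^2\iint_{0<x<y<m}\ \sum_{j\le j^*}e^{-(y-x)}\frac{(y-x)^j}{j!}\,h((x,y],j)\,dx\,dy \tag{6}$$

for nonnegative or bounded measurable $h$.

### 4.2 Correctness of the algorithm

The scan step confines the candidates to $[0,\bar s]$ without excluding a feasible one.

**Lemma 2.** *Fix a scale. With probability at least $1-4/N$, every $s\le s_0$ passes the scan step, and every $s$ that passes satisfies $s\le\bar s$.*

*Proof.* For $t=25\sigma$, the right side of (5) is at most $2e^{-2L}=2N^{-2}$. So with probability at least $1-4/N$, both $X$ and $Y$ deviate from their means by at most $25\sigma$ on all initial segments of all blocks. On this event, every block of full length contains at least $50v$ points of $X+Y$, and no block contains more than $150v$. Moreover, an interval meeting $i$ blocks satisfies $|X(I)-sY(I)-u_s(I)|\le100i\sigma$ for all $s$.

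An interval with at most $300v$ points contains at most six full blocks and thus meets at most eight. By (4), every $s\le s_0$ passes. An interval of length at most $B$ meets at most two blocks and has at most $300v$ points. If $s$ passes, such an interval satisfies $u_s(I)\ge-800\sigma-200\sigma$. □

By (6), the weights act on intervals of length $t$ through the kernel

$$\omega(t)=q^2e^{-t}\sum_jw_j\frac{t^j}{j!}.$$

Although the weights may be negative, the kernel is not.

**Lemma 3.** *We have $\omega\ge0$, $\omega\ge1/(8\ell^2)$ on $[0,\ell]$, and $\int_0^\infty\omega\le3/\ell$. Furthermore, $j^*\le2v$ and $|w_j|\le N^{3\kappa}$.*

*Proof.* For $\ell\ge1$ we have $\omega(t)=\ell^{-2}P(\mathrm{Poi}(t)\le2\ell)$. The integral is $(2\ell+1)/\ell^2$, and the lower bound follows from Markov's inequality. The last two claims are immediate.

For $\ell<1$ we have $\omega(t)=e^{-t}P_K(t)^2$ with $K\ge2$. The polynomial $P_K$ is the sum of the Laguerre polynomials of degrees $0,\dots,K-1$. These are orthonormal for the weight $e^{-t}$, so the integral is $K$. For $t\le1/K$, the terms of $P_K(t)$ alternate and decrease in modulus. Hence $P_K(t)\ge K-\binom K2t\ge K/2$ and $\omega(t)\ge K^2/8$. Finally, $K\le\kappa\log m\le\kappa L$, which gives $j^*\le2v$ and

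$$|w_j|=\sum_{i=0}^j\binom ji\binom K{i+1}\binom K{j-i+1}\le2^j4^K\le16^K\le N^{3\kappa}\quad\text{for } j\le j^*. \qquad\square$$

Next we compute the expected score and bound its dependence on $s$. Put

$$\psi(u)=e^{-2\rho u}\sum_{j\ge0}\frac{(-\tau u)^j}{(j!)^2},\qquad \Phi(t)=\sum_{j\ge1}\frac{t^j}{(j!)^2},$$

$$Q(a,b)=\exp\bigl(\kappa L+5\rho^2(a+b)+4\rho(\bar sb-a)_+\bigr).$$

**Lemma 4.** *The following statements hold.*

*(i) $E\varphi_s(X(I),Y(I))=\psi(u_s(I))$ for every fixed interval $I$.*

*(ii) $|\psi(u)|\le1$ for $u\ge0$, and $1+\psi(u)\ge\Phi(\tau u_-)$ for all real $u$.*

*(iii) $\sup_{s\le\bar s}|\varphi_s(a,b)|+\int_0^{\bar s}|\partial_s\varphi_s(a,b)|\,ds\le9Q(a,b)$.*

*Proof.* With $\zeta=z-2\rho$, definition (3) reads

$$\varphi_s(a,b)=\frac1{2\pi i}\oint_{|z|=\rho}e^{-\tau/z}(1+\zeta)^a(1-s\zeta)^b\,\frac{dz}z.$$

The Poisson generating function gives $E(1+\zeta)^{X(I)}(1-s\zeta)^{Y(I)}=e^{\zeta u_s(I)}$. The constant Laurent coefficient of $e^{-\tau/z+\zeta u}$ is $\psi(u)$, which proves (i).

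For $u\ge0$ we have $\psi(u)=e^{-2\rho u}J_0(2\sqrt{\tau u})$, and the Bessel function $J_0$ is bounded by one in modulus on the real line. For $u<0$, the series gives $\psi(u)\ge1+\Phi(\tau|u|)$. This proves (ii).

On the contour, $-3\rho\le\operatorname{Re}\zeta\le-\rho$ and $|\zeta|\le3\rho$. Thus $t\operatorname{Re}\zeta\le-\rho|t|+4\rho t_-$ for real $t$. Using $|1+\xi|\le\exp(\operatorname{Re}\xi+|\xi|^2/2)$ and $t=a-sb$, we get for $s\le\bar s$

$$\bigl|e^{-\tau/z}(1+\zeta)^a(1-s\zeta)^b\bigr|\le Q(a,b)\,e^{-\rho|a-sb|}.$$

Differentiation in $s$ multiplies the integrand by $-b\zeta/(1-s\zeta)$, whose modulus is at most $4\rho b$. Since $\int4\rho b\,e^{-\rho|a-sb|}\,ds\le8$, claim (iii) follows. □

The binary search chooses its candidates from the data, so we need concentration uniformly in $s$.

**Lemma 5.** *At every scale, $E\sup_{s\le\bar s}|S_\ell(s)-ES_\ell(s)|\le CN^{3/4}$.*

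*Proof.* Write $Q_I=Q(X(I),Y(I))$. We treat long and short windows separately.

*Windows longer than $B$.* For a fixed interval of length $t>B$, Chernoff's bound gives $P(\Gamma(I)\le2v)\le\exp(2v-(1-e^{-1})t)\le e^{-t/2}$. Also,

$$EQ_I\le N^\kappa\,Ee^{5\rho(X(I)+Y(I))}\le N^\kappa e^{t/4}.$$

By (6) and Lemmas 3 and 4, the expected supremum of the absolute contribution of all long windows is at most

$$9N^{4\kappa}mq^2\int_B^\infty e^{-t/4}\,dt\le36N^{1+4\kappa}e^{-25L}\le36.$$

*Windows of length at most $B$.* For a fixed interval with $|I|\le B$ we have

$$Q_I^2\le N^{2\kappa}\sum_{\eta\in\{0,1\}}\exp\Bigl(10\rho^2\bigl(X(I)+Y(I)\bigr)+8\eta\rho\bigl(\bar sY(I)-X(I)\bigr)\Bigr).$$

The coefficients of $X(I)$ and $Y(I)$ in the exponent are at most $9\rho$ in modulus. A Poisson variable $Z$ satisfies $Ee^{\theta Z}\le\exp((\theta+\theta^2)EZ)$ for $|\theta|\le1$. Since $u_{\bar s}(I)\ge-1000\sigma$, it follows that

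$$EQ_I^2\le2N^{2\kappa}\exp(8000\rho\sigma+91\rho^2B)=2N^{8002\kappa+9100\kappa^2}\le2N^{0.081}.$$

Let $S^{(i)}(s)$ be the contribution of the short windows starting in block $i$, and let $V_i$ be the sum of $9|w_{j(I)}|Q_I$ over these windows. The number $M_i$ of marked points in blocks $i$ and $i+1$ is Poisson with mean at most $2Bq\le400L$. Conditioning on $\Gamma$ and its marks and applying Minkowski's inequality yields

$$EV_i^2\le162\,N^{6\kappa+0.081}\,EM_i^4\le CN^{0.1}.$$

On $[0,\bar s]$ we write $S^{(i)}=R_i^+-R_i^-$, where

$$R_i^\pm(s)=\bigl(S^{(i)}(0)\bigr)_\pm+\int_0^s\bigl(\partial_tS^{(i)}(t)\bigr)_\pm\,dt.$$

These processes are continuous and nondecreasing. By Lemma 4 they take values in $[0,V_i]$. They depend only on blocks $i$ and $i+1$, so they are independent for indices differing by at least two. Fix a sign and put $R=\sum_iR_i^\pm$. Then

$$0\le ER(s)\le CN^{1.05},\qquad \operatorname{Var}R(s)\le3\sum_iEV_i^2\le CN^{1.1}.$$

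Divide $[0,\bar s]$ deterministically into $g=\lceil N^{1/3}\rceil$ pieces on which $ER$ increases equally. By monotonicity, $\sup|R-ER|$ is at most this increase plus the largest deviation at the $g+1$ endpoints. Therefore

$$E\sup_{s\le\bar s}|R(s)-ER(s)|\le\frac{CN^{1.05}}g+\sqrt{C(g+1)N^{1.1}}\le CN^{3/4}.$$

Adding the bounds for both signs and for the long windows completes the proof. □

We can now describe what acceptance means. Let $\Delta_s(x,y)=(u_s((x,y]))_-$ and

$$\mathcal T_\ell=\{(x,y):0\le x<y\le m,\ y-x\le\ell\}.$$

**Lemma 6.** *If $N_0$ is large enough in terms of $\alpha$, the following holds with probability at least $1-\alpha/2$. Every $s\le s_0$ is accepted, and every accepted $s$ satisfies*

$$\iint_{\mathcal T_\ell}\Phi\bigl(\tau\Delta_s(x,y)\bigr)\,dx\,dy\le64\,m\ell\qquad\text{at every scale }\ell. \tag{7}$$

*Proof.* Consider the event that, at every scale, the conclusion of Lemma 2 holds and $|S_\ell-ES_\ell|\le N$ on $[0,\bar s]$. By Lemma 5 and Markov's inequality, it fails with probability at most $\sum(4/N+CN^{-1/4})$, where the sum runs over the powers of two $N\ge N_0$. We choose $N_0$ so that this is at most $\alpha/2$.

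By (6) and Lemma 4(i),

$$ES_\ell(s)=\iint_{0<x<y<m}\omega(y-x)\,\psi\bigl(u_s((x,y])\bigr)\,dx\,dy.$$

By Lemma 3, the kernel is nonnegative and its double integral is at most $3N$. For $s\le s_0$ we thus have $ES_\ell(s)\le3N$, and on the above event $s$ passes both steps.

Conversely, an accepted $s$ satisfies $s\le\bar s$ and hence $ES_\ell(s)\le5N$. The double integral of $\omega\cdot(1+\psi)$ is then at most $8N$. Its integrand is nonnegative, and on $\mathcal T_\ell$ it is at least $\Phi(\tau\Delta_s)/(8\ell^2)$. This proves (7). □

The next lemma is deterministic and explains the form of the rate. The first term of (2) comes from the scales above $\log m$, and the second from a single finer scale.

**Lemma 7.** *If $s$ satisfies (7), then $D_k(s)\le C_\alpha r(n,k)$ for all $k\ge1$.*

*Proof.* The function $\Phi$ is convex and increasing on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(t)\ge\cosh\sqrt t-1$. Hence $\Phi^{-1}(t)\le\log^2(2+2t)$. Take at most $p$ disjoint rectangles in $\mathcal T_\ell$, each of area at least $A$, and let $(\xi_i,\eta_i)$ be uniform on the $i$-th one. Jensen's inequality and (7) give

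$$\Phi\Bigl(\frac\tau p\sum_iE\Delta_s(\xi_i,\eta_i)\Bigr)\le\frac{64m\ell}{pA},$$

and therefore

$$\sum_iE\Delta_s(\xi_i,\eta_i)\le\frac p\tau\log^2\Bigl(2+\frac{128m\ell}{pA}\Bigr). \tag{8}$$

Let $\ell_*$ be the smallest scale. Assume first that $\lambda=m/k$ is a scale. Put $\ell_j=2^{-j}\lambda$, and let $J$ be the first $j\ge0$ with $\ell_j\le\max\{\log m,\ell_*\}$. Then $\ell_0,\dots,\ell_J$ are scales, and we denote their parameters by $L_j$ and $\tau_j$.

For $j<J$ we have $\ell_j>\log m\ge L_j\ge\log k$. Furthermore, $1/(\kappa\log m)\le\ell_J\le C\log m$ and $L_J\ge1$, so $L_J$ is of order $\log m$. From $\tau=\kappa^2L^{3/2}/\sqrt{\ell+L}$ we obtain

$$\frac1{\tau_j}\le\frac{C\sqrt{\ell_j}}{\log^{3/2}k}\quad(j<J),\qquad c\log m\le\tau_J\le C\log m. \tag{9}$$

*Short intervals.* Consider any family of at most $4k$ disjoint intervals of length at most $\ell_J$, and put $h=1/\tau_J$. By (4), an interval of length at most $2h$ satisfies $-u_s(I)\le2h$. In each longer one, choose $\xi$ and $\eta$ independently and uniformly from its first and its last segment of length $h$. Then $-u_s(I)\le2h+\Delta_s(\xi,\eta)$. By (8) with $p=4k$ and $A=h^2$, the sum of $-u_s$ over the family is at most

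$$\frac{4k}{\tau_J}\Bigl(2+\log^2\bigl(2+32\lambda\ell_J\tau_J^2\bigr)\Bigr)\le Cm\,\frac{\log^2(2+T)}T. \tag{10}$$

Here we used that $\ell_J\le\lambda$ and that $\lambda\tau_J$ is of order $T$.

*General intervals.* Take $k$ disjoint intervals in $(0,m]$ and cut them at the multiples of $\lambda$. This produces at most $2k$ intervals of length at most $\lambda$. Consider one of them, $(a,b]$, that is longer than $\ell_J$, so that $\ell_{i+1}<b-a\le\ell_i$ for some $i<J$. For $j=i,\dots,J$ choose independent uniform points

$$\xi_j\in(a+\ell_j/8,\ a+\ell_j/4),\qquad \eta_j\in(b-\ell_j/4,\ b-\ell_j/8).$$

They satisfy $a<\xi_J<\dots<\xi_i<\eta_i<\dots<\eta_J<b$ and thus partition $(a,b]$. Assign the middle piece $(\xi_i,\eta_i]$ to level $i$. For $i\le j<J$, assign $(\xi_{j+1},\xi_j]$ and $(\eta_j,\eta_{j+1}]$ to level $j$. The two end pieces have length at most $\ell_J$.

For every outcome, the end pieces and the unpartitioned intervals form a family to which (10) applies. Level $j$ contains at most $6k$ pieces in total. Their pairs of endpoints are uniform on disjoint rectangles in $\mathcal T_{\ell_j}$ of area at least $\ell_j^2/128$. By (8) and (9), the expected sum of $-u_s$ over all levels is at most

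$$\sum_{j<J}\frac{6k}{\tau_j}\log^2(2+C2^j)\le\frac{Ck\sqrt\lambda}{\log^{3/2}k}\sum_{j\ge0}(j+1)^22^{-j/2}\le Cm\sqrt{\frac k{m\log^3k}}.$$

Since $u_s$ is additive and $n/4<m\le n/2$, this bound, (10), (4) and $D_k\le1$ give $D_k(s)\le Cr(n,k)$.

We have covered all powers of two $k$ between $N_0$ and $m/\ell_*$. Any other $k\le m/\ell_*$ can be rounded up to the next of these, which changes $r(n,k)$ by a factor of at most $C_\alpha$. For $k>m/\ell_*$ we have $T\le C$ and thus $r(n,k)\ge c$, so $D_k\le1$ suffices. □

Combining the lemmas gives the upper bound.

**Theorem 8.** *Let $\alpha\in(0,1)$ and $n\ge2$. For all continuous $F$ and $G$, with probability at least $1-\alpha$, the output of Algorithm 1 satisfies*

$$\hat s\ge s_0\qquad\text{and}\qquad D_k(\hat s)\le C_\alpha\,r(n,k)\ \text{ for all }k\ge1.$$

*Proof.* Note that $r(n,k)\ge c/\sqrt n$. If line 1 stops the algorithm, then $n\le C_\alpha$ and the claim is trivial. Otherwise $2/m\le\alpha/2$. So with probability at least $1-\alpha$, line 2 does not stop the algorithm and the conclusions of Lemma 6 hold.

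On this event, the final $s_+$ is either 1 or a rejected candidate, which implies $s_+\ge s_0$. The final $s_-$ is either 0 or an accepted candidate. Lemma 7 and the Lipschitz property give

$$D_k(s_+)\le D_k(s_-)+1/n\le C_\alpha r(n,k). \qquad\square$$

### 4.3 Runtime analysis

We count comparisons, arithmetic operations, elementary functions and random draws at unit cost.

**Theorem 9.** *Algorithm 1 runs in expected time $O(n\log^3n)$.*

*Proof.* There are $O(\log n)$ scales. Sorting, marking and computing the weights take $O(n\log n)$ operations. For one candidate and one scale, the scan step is a sliding-window maximum of the partial sums of $X-sY$ and takes $O(n)$ operations.

The counts $a,b$ of a window are obtained from prefix sums. With $\beta=1-2\rho$ and $\gamma=1+2s\rho$, the polynomial $R(z)=(\beta+z)^a(\gamma-sz)^b$ satisfies

$$(\beta+z)(\gamma-sz)R'(z)=\bigl(a(\gamma-sz)-sb(\beta+z)\bigr)R(z).$$

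Since $\beta\gamma\neq0$, this is a three-term recurrence for its coefficients. So the score (3) takes $O(1+a+b)$ operations, whatever the value of $s$. By (6), the expected sum of $1+a+b$ over all windows is at most

$$mq^2\sum_{j\le j^*}\int_0^\infty(1+t)e^{-t}\frac{t^j}{j!}\,dt=mq^2\sum_{j\le j^*}(j+2).$$

This is $O(m)$ for $\ell\ge1$ and $O(m/\ell^2)$ for $\ell<1$. The sum over all scales is $O(n\log^2n)$, and there are $\lceil\log_2n\rceil$ candidates. □

## 5 Optimality

Throughout this section $G$ is the uniform distribution on $[0,1]$ and is known. Given $s$, $k$ and $n$, we call $\varepsilon$ *undetectable* if every possibly randomised test based on $n$ observations from a continuous $F$ satisfies

$$\sup_{F:\ s_0\ge s}P(\text{reject})+\sup_{F:\ D_k(s)\ge\varepsilon}P(\text{accept})\ge0.9.$$

We hide deficits among nonnegative perturbations with the same moments.

**Lemma 10.** *Let $K\ge1$ be an integer and $0<2a\le M$. There are finitely supported probability measures $\nu_0$ on $[0,M]$ and $\nu_1$ on $\{-a\}\cup[0,M]$ whose moments agree up to order $K$, whose common mean is at most $a/2$, and for which*

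$$\nu_1(\{-a\})\ge\tfrac12\exp\bigl(-4K\sqrt{a/M}\bigr).$$

*Proof.* Let $t_0,\dots,t_K$ be the extremal points of the Chebyshev polynomial of degree $K$ rescaled to $[a,M]$. Let $c_i$ be the Lagrange weights, so that $P(-a)=\sum_ic_iP(t_i)$ for all polynomials $P$ of degree at most $K$. They alternate in sign because $-a$ lies to the left of all nodes. Inserting the Chebyshev polynomial itself gives

$$\Lambda:=\sum_i|c_i|=\cosh\Bigl(K\operatorname{arcosh}\Bigl(1+\frac{4a}{M-a}\Bigr)\Bigr).$$

Since $\operatorname{arcosh}(1+t)\le\sqrt{2t}$ and $M-a\ge M/2$, we have $1\le\Lambda\le\exp(4K\sqrt{a/M})$. The moments of orders $1,\dots,K$ of the signed measure

$$\frac1{2\Lambda}\Bigl(\delta_{-a}+\sum_i\frac{ac_i}{t_i}\,\delta_{t_i}\Bigr)$$

vanish, because $(-a)^j+a(-a)^{j-1}=0$. Its negative and its positive part each have mass at most one. Completing them by mass at zero yields $\nu_0$ and $\nu_1$, respectively. The mean of $\nu_0$ is at most $a\sum_i|c_i|/(2\Lambda)=a/2$, and $\nu_1(\{-a\})=1/(2\Lambda)$. □

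The next lemma places independent perturbations of this kind on $d$ cells.

**Lemma 11.** *There is an absolute constant $d_0$ with the following property. Let $s\in(0,1)$, let $n,d\ge d_0$ be integers and put $K=\lceil4\log d\rceil$. Suppose that $a$, $M$ and $p=\frac12\exp(-4K\sqrt{a/M})$ satisfy*

$$0<a\le\min\{s,1-s\},\qquad 2a\le M\le K^2a,\qquad \frac{nM^2}{d(s+M)}\le\frac K{40},\qquad dp\ge100. \tag{11}$$

*Then for every $k$, the value $\varepsilon=\frac a2\min\{k/d,\ p/2\}$ is undetectable.*

*Proof.* Draw $\theta_1,\dots,\theta_d$ independently, either all from $\nu_0$ or all from $\nu_1$. Let $\bar\theta$ be the common mean and $b=s+a/4$. Define a measure $\tilde F$ with density $b+\theta_i>0$ on $((i-1)/d,i/d]$ and density $1-b-\bar\theta\ge0$ on $(1,2]$. Let $Z$ be its total mass and $F=\tilde F/Z$.

By Chebyshev's inequality, $|Z-1|\le a/8$ except with probability at most $64K^4/d$. On this event, $b/Z\ge s$ and $(b-a)/Z\le s-a/2$. Under $\nu_0$ it therefore implies $s_0\ge s$. Under $\nu_1$, at least $dp/2$ of the $\theta_i$ equal $-a$, except with probability at most $4/(dp)\le0.04$. Together the two events imply $D_k(s)\ge\varepsilon$.

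Suppose that a Poisson process with mean measure $2n\tilde F$ is observed. With $\mu=2n/d$, the count in a cell is a mixture of Poisson distributions with means $\mu(b+\theta)$. Denote its law under the two priors by $\Pi_0$ and $\Pi_1$. The Poisson probabilities $\pi_\beta$ with mean $\beta$ satisfy

$$\sum_x\frac{\pi_\beta(x)\pi_\gamma(x)}{\pi_\lambda(x)}=\exp\frac{(\beta-\lambda)(\gamma-\lambda)}\lambda.$$

Taking $\lambda=\mu(b+M)$ and expanding the exponential gives

$$\sum_x\frac{(\Pi_1(x)-\Pi_0(x))^2}{\pi_\lambda(x)}=\sum_{j>K}\frac1{j!}\Bigl(\frac\mu{b+M}\Bigr)^j\Bigl(\int(\theta-M)^j\,d(\nu_1-\nu_0)\Bigr)^2.$$

We have $|\theta-M|\le3M/2$, and (11) gives $\mu(3M/2)^2/(b+M)\le K/e^2$. Using $j!\ge(j/e)^j$, the right side is at most $4\sum_{j>K}e^{-j}\le4e^{-K}$. By the Cauchy-Schwarz inequality, the total variation distance between $\Pi_0$ and $\Pi_1$ is at most $e^{-K/2}\le d^{-2}$. The cells are independent, the positions within a cell are uniform, and the process on $(1,2]$ does not depend on the prior. Hence the two laws of the whole process are at distance at most $1/d$.

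If $|Z-1|\le a/8$, the process has at least $n$ points except with probability at most $3/n$. Selecting $n$ of them at random yields an independent sample from $F$, to which any given test can be applied. The sum of its maximal error probabilities is therefore at least

$$1-\frac1d-\frac{128K^4}d-0.04-\frac6n.$$

This is at least $0.9$ if $d_0$ is large enough. □

The two terms of the rate correspond to two choices of parameters. In the first, a constant fraction of the cells has a shallow deficit. In the second, deep deficits are hidden among many more cells.

**Theorem 12.** *For every $s\in(0,1)$ there is $c_s>0$ such that $c_sr(n,k)$ is undetectable for all $n\ge2$ and $k\ge1$. Consequently, there is an absolute $c>0$ such that every rule $\hat s$ valid at level $\alpha$ satisfies*

$$\sup_FP\bigl(D_k(\hat s)\ge c\,r(n,k)\bigr)\ge0.9-\alpha,$$

*even if the rule knows $G$ and $k$.*

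*Proof.* Put $\delta=\min\{s,1-s\}$. Undetectability is preserved when $\varepsilon$ or $n$ decreases, and $c/\sqrt n\le r(n,k)\le1$. We may therefore assume that $n$ exceeds any given absolute constant. It suffices to treat each of the two terms of (2), truncated at one, separately.

*First term.* Let $k\ge k_0$ for a large absolute constant $k_0$. Choose $d=k$ and

$$a=\min\Bigl\{\delta,\ \sqrt{\frac{sk}{40nK^3}}\Bigr\},\qquad M=K^2a.$$

Then $p=e^{-4}/2$ and (11) holds. So $ap/4$ is undetectable, and

$$\frac{ap}4\ge c_s\min\Bigl\{1,\sqrt{\frac k{n\log^3(2k)}}\Bigr\}.$$

The case $k<k_0$ follows from $D_k\ge D_{k_0}/k_0$.

*Second term.* Choose

$$g=\max\Bigl\{1,\frac{\log T}8\Bigr\},\qquad d=\Bigl\lceil\frac{400\,n\log n}{g^2}\Bigr\rceil,\qquad a=\delta,\qquad M=\frac{K^2a}{g^2}.$$

Since $T\le n\log n$, for large $n$ we have $g\le\log n$, $d\ge400n/\log n$ and $2\log n\le K\le10\log n$. This gives $4a\le M\le K^2a$ and

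$$\frac{nM^2}{d(s+M)}\le\frac{nM}d\le\frac{K^2}{400\log n}\le\frac K{40}.$$

Moreover, $p=\frac12\min\{e^{-4},T^{-1/2}\}$, so $dp\ge100$ for large $n$. Thus (11) holds. As $k/d\ge g^2/(401T)$, Lemma 11 yields an undetectable value of at least

$$c\,\delta\min\Bigl\{\frac{g^2}T,\ \frac1{\sqrt T},\ 1\Bigr\}\ge c_s\min\Bigl\{1,\frac{\log^2(2+T)}T\Bigr\}.$$

For the last claim, take $s=1/2$ and consider the test that accepts if $\hat s\ge s$. It rejects with probability at most $\alpha$ whenever $s_0\ge s$, and acceptance implies $D_k(\hat s)\ge D_k(s)$. □

Solving for $n$ gives the sample size announced in the abstract.

**Corollary 13.** *For every $\alpha\in(0,1/3]$ there is $\varepsilon_0>0$ such that the following holds for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$. The smallest $n$ for which Problem 1 can be solved with accuracy $\varepsilon$ equals*

$$\frac{k\log^2(1/\varepsilon)}{\varepsilon\log(2k)}+\frac k{\varepsilon^2\log^3(2k)} \tag{12}$$

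*up to factors depending only on $\alpha$.*

*Proof.* By Theorem 8, the condition $C_\alpha r(n,k)\le\varepsilon$ is sufficient. Since $0.9-\alpha>\alpha$, Theorem 12 shows that $c\,r(n,k)\le\varepsilon$ is necessary.

Replacing $T$ by $T'=n\log(2k)/k$ changes (2) by at most a constant factor. For $\sqrt n\le k\le n^2$ this holds because $T$ and $T'$ are of the same order. For $k>n^2$ the first term of (2) is at least a constant. For $k<\sqrt n$ both versions of the second term are at most $C(k/n)^{3/4}$, which is at most a constant multiple of the first term.

Both terms decrease in $n$. The first equals $\varepsilon$ at $n=k/(\varepsilon^2\log^3(2k))$. For small $\varepsilon$, the second equals $\varepsilon$ when $T'$ is of order $\log^2(1/\varepsilon)/\varepsilon$. This gives (12). □

Since the lower bound allows $G$ to be known, the rate (2) is also sharp whenever the simulated sample is larger than the observed one.

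## 6 Application

### 6.1 Densities and categorical data

Suppose that $F$ and $G$ have densities $f$ and $g$, and that every set $\{f<sg\}$ is a union of at most $k$ intervals. This is the case, for instance, if $g>0$ and $f/g$ has at most $k$ monotone pieces. Then $D_k(s)=\int(sg-f)_+$.

This is exactly the smallest total variation distance between $F$ and a mixture $sG+(1-s)H$. Indeed, the case $s=1$ is clear. For $s<1$, let $H$ have a density proportional to $(f-sg)_+$. Since $\int(f-sg)_+\ge1-s$, the density of the mixture then exceeds $f$ only by $(sg-f)_+$. Theorem 8 thus gives a density based guarantee, without smoothing and without knowledge of $k$.

Distributions on $\{1,\dots,k\}$ reduce to this situation if independent uniform variables on $[0,1]$ are added to the observations. In particular, comparing $\hat s$ with a given $s$ solves the testing problem of [1] with a number of observations of order (12). This improves their bound $O(k/(\varepsilon^2\log k))$ by a factor of order

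$$\min\Bigl\{\frac1{\varepsilon\log^2(1/\varepsilon)},\ \log^2k\Bigr\},$$

and the reference distribution may be arbitrary and unknown.

### 6.2 The correction distribution

Apply the construction of Lemma 1 to $\hat s$ and the empirical distributions $F_e$ and $G_e$. After sorting, this yields a correction $\hat H$ in linear time. With $e_k=\|F_e-F\|_k+\|G_e-G\|_k$, the empirical deficit is at most $D_k(\hat s)+e_k$. Hence

$$\|\hat sG+(1-\hat s)\hat H-F\|_k\le2D_k(\hat s)+3e_k.$$

The family $\mathcal A_k$ has VC dimension $2k$, so $Ee_k\le C\sqrt{k/n}$ [5]. Also $r(n,k)\le C\sqrt{k/n}$. For each $k$, the corrected simulation is therefore within $C_\alpha\sqrt{k/n}$ of $F$ with probability at least $1-2\alpha$.

For $k\le n$ this order cannot be improved. When $G$ is known, a corrected simulation is an estimator of $F$, and $\sqrt{k/n}$ is the classical minimax rate for estimating a distribution on $k$ cells in total variation. Finding a correction of accuracy $\varepsilon$ thus takes order $k/\varepsilon^2$ observations, while a valid factor admitting such a correction is found with the smaller number (12).

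## 7 Conclusion

We have determined, up to constant factors and at every resolution, how accurately two samples from continuous distributions on the line can be demixed without discarding more of the simulation than necessary. One rank-based algorithm with nearly linear expected runtime is optimal at all resolutions simultaneously. Neither knowledge of the resolution nor knowledge of the simulated distribution improves the rate.

Our numerical constants were chosen to keep the proofs easy to check and are far too conservative for realistic sample sizes. A practical calibration remains to be developed. The present analysis also leaves open the sharp rate when the simulated sample is much smaller than the observed one, the precise behaviour as $s_0$ approaches one, and the multivariate case.
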